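# Approximating the Trace Form of Normalised Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset spectral clustering assumes an $\alpha$-approximation algorithm for the trace form of Normalised Cut. We ask which values of $\alpha$ are attainable. On a weighted graph without self-loops, the trace form asks for a $k$-partition of maximum normalised association. Its spectral relaxation has value $\gamma k$, where $\gamma$ is the mean of the top $k$ eigenvalues of the normalised adjacency matrix.

For $2\le k\le n/2$, we round the relaxation to a partition of expected value $\Omega(g_k(\gamma))$, where $g_k(\gamma)$ is an explicit function within a factor $O(\sqrt{\log k})$ of $k^{2\gamma/(1+\gamma)}$. This bound is tight up to an absolute constant for every $k$ and $\gamma$, and it gives $\alpha=O(k/\log k)$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves this ratio by more than a constant factor.

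When every node has at most $d_{\max}$ neighbours, a simple fully dynamic data structure has ratio $2d_{\max}$. Under the same assumptions, this is optimal up to a constant on weighted graphs with $k\ge d_{\max}^5$, even among static algorithms.

## 1. Introduction

Spectral clustering is derived in three steps. A partitioning objective is written as a matrix trace, the trace problem is relaxed to an eigenvector computation, and the eigenvectors are rounded to clusters. The same trace connects graph clustering to kernel $k$-means (Dhillon et al., 2004).

Jourdan et al. (2025) use this connection to cluster a graph through a coreset, and Jourdan et al. (2026) make the method fully dynamic. Their formal theorems take as a black box an $\alpha$-approximation algorithm for

$$
\min\ \mathrm{Tr}(D^{-1}A)-\mathrm{Tr}\big(Z^TD^{-1/2}AD^{-1/2}Z\big),\qquad Z=D^{1/2}\mathcal X(\mathcal X^TD\mathcal X)^{-1/2}. \tag{1}
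$$

Here $A$ and $D$ are the adjacency and degree matrices, and $\mathcal X$ ranges over the membership matrices of $k$-partitions. This is problem (16) of the dynamic paper. Neither paper says what $\alpha$ can be.

**The Trace Objective** Without self-loops the first trace in (1) is zero. The second is the *normalised association* (Shi & Malik, 2000),

$$
\mathrm{NA}(\Pi)=\sum_{S\in\Pi}\big(1-\Phi(S)\big),
$$

where $\Phi$ denotes conductance. We therefore call a partition $\alpha$-approximate if its association is at least $1/\alpha$ times the maximum.

Total conductance and the kernel $k$-means cost differ from (1) by additive constants. All three objectives have the same optimal partitions, but approximation ratios do not transfer between them. We study (1) as written and ask:

> How good can the black box be, and does the spectral relaxation achieve the best possible ratio?

### 1.1. Our Results

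The answer is governed by one function. Let $X,Y$ be standard Gaussians with correlation $\gamma\in[0,1]$, choose $t$ with $\Pr[X\ge t]=1/k$, and set

$$
g_k(\gamma)\triangleq k^2\Pr[X\ge t,\ Y\ge t].
$$

This function increases from $g_k(0)=1$ to $g_k(1)=k$, and is within a factor $O(\sqrt{\log k})$ of $k^{2\gamma/(1+\gamma)}$. Our hardness results use Assumption 1, which consists of the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Theorem 1** (Main result (informal version of Theorems 3–5)). *Consider weighted graphs without self-loops, with $2\le k\le n/2$.*

1. *If the spectral relaxation has value $\gamma k$, it can be rounded in polynomial time to a $k$-partition of expected association $\Omega(g_k(\gamma))$. This gives ratio $O(k/\log k)$.*
2. *For every $k$ and $\gamma<1$, some graph has relaxation value at least $\gamma k$ and optimum $O(g_k(\gamma))$.*
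3. *Under Assumption 1, for fixed $k$ and $\gamma\in(0,1)$, no polynomial-time algorithm finds association $7g_k(\gamma)$ in all graphs whose optimum is at least $\gamma k$. Hence the best ratio is $\Theta(k/\log k)$.*

For example, suppose a graph has $k$ clusters, each of conductance $1/2$. We find a partition of association $k^{2/3-o(1)}$, and under Assumption 1 the exponent $2/3$ cannot be improved.

Jourdan et al. (2026) are mainly interested in graphs of small maximum degree. With many clusters, the optimal ratio on such graphs needs no eigenvectors.

**Theorem 2** (informal version of Theorems 6 and 7). *On weighted graphs without self-loops, a deterministic fully dynamic data structure has ratio $2d_{\max}$ for any $2\le k\le n/2$ chosen at query time. Updates take $O(d_{\max}\log n)$ time, and labelling a node set $Y$ takes $O(kd_{\max}+|Y|)$ time. Under Assumption 1, every polynomial-time algorithm has ratio $\Omega(d_{\max})$ when $k\ge d_{\max}^5$.*

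| Method | Guarantee | Limit under Assumption 1 |
|---|---|---|
| Ignoring the edges (Lemma 2) | ratio $6k$ | |
| **Spectral rounding** | ratio $O(k/\log k)$ | $\Omega(k/\log k)$ |
| **Spectral rounding**, optimum at least $\gamma k$ | value $\Omega(g_k(\gamma))$ | $O(g_k(\gamma))$ |
| **Dynamic matching** | ratio $2d_{\max}$ | $\Omega(d_{\max})$ if $k\ge d_{\max}^5$ |

*Table 1.* Bounds for weighted graphs without self-loops and $2\le k\le n/2$. The first three guarantees hold in expectation.

**Our Approach** We cut the spectral embedding with random Gaussian caps and sweep each cap by the lengths of the embedded nodes. The objective is a sum of ratios, so a cap that captures many edges is of little use if it also captures a large volume. We show that a cap has constant expected mass even after conditioning on its containing a given nonnegatively correlated edge. The sweep incurs the quadratic loss familiar from Cheeger's inequality, but this affects only the first two terms of the power series of $g_k$. The total loss is therefore constant.

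The difficulty in the lower bounds is that a tiny cluster counts as much as a large one, while the standard reductions say nothing about tiny sets. We run the supposed algorithm repeatedly and remove the tiny clusters it finds, until their union is large enough for the soundness bound to apply.

**Paper Structure** Section 1.2 discusses earlier work, and Section 2 gives definitions. Section 3 analyses the rounding, and Section 4 proves the matching hardness. Section 5 treats sparse dynamic graphs. Section 6 returns to coreset spectral clustering. Two supporting lemmas are proved in Appendices A and B.

### 1.2. Related Work

Łącki et al. (2022) give a constant-factor approximation for normalised association when the algorithm may choose the number of clusters. For prescribed $k$ on general graphs, we know of no earlier ratio of order $o(k)$.

Higher-order Cheeger inequalities give $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, where $\lambda_k$ is the $k$-th smallest normalised Laplacian eigenvalue (Louis et al., 2012; Lee et al., 2014). That bound is informative only when $\lambda_k=O(1/\log k)$, and it is the more precise one when $\lambda_k$ is very small. Theorem 1 covers the rest of the spectrum. The use of Gaussian projections, isotropy and sweeps to round the embedding comes from those works.

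Gaussian threshold rounding and the exponent $2\gamma/(1+\gamma)$ are familiar from Unique Games (Charikar et al., 2006; Khot et al., 2007). The closest result we know is that of Ghoshal & Lee (2022). They show that $\Theta(\mu\log(1/\mu))$ is the best attainable fraction of the optimum for the densest subgraph on $\mu n$ nodes, under the Small-Set Expansion Hypothesis. Their problem has one set of prescribed size, whereas ours has $k$ sets of arbitrary volumes.

Our gap instances are a variant of the reduction of Raghavendra et al. (2012), with the decoding argument of Raghavendra & Steurer (2010). Accumulating small sets is a standard device for small-set expansion, and degree reduction by sampling follows Trevisan (2001).

## 2. Preliminaries

Input graphs have $n$ nodes, positive edge weights, no self-loops and no isolated nodes. We write $\deg(v)$ for weighted degree, $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$, and $d_{\max}$ for the largest number of neighbours of a node. A $k$-partition has exactly $k$ nonempty parts. Throughout, $2\le k\le n/2$.

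**Definition 1** (Association). *Let $a(S)\triangleq\sum_{u,v\in S}A_{uv}/\mathrm{vol}(S)$, with $a(\emptyset)=0$. Then $\mathrm{NA}(\Pi)=\sum_{S\in\Pi}a(S)$, and $\mathrm{OPT}_k$ is its maximum over $k$-partitions.*

**Definition 2** (Spectral relaxation). *Let $\widehat A=D^{-1/2}AD^{-1/2}$, and let $\gamma_k$ be the mean of its $k$ largest eigenvalues. The relaxation maximises $\mathrm{Tr}(Z^T\widehat AZ)$ subject to $Z^TZ=I_k$.*

By Ky Fan's principle the relaxation has value $k\gamma_k$. Thus $0\le\mathrm{OPT}_k\le k\gamma_k\le k$.

Let $\varphi$ be the standard Gaussian density and $Q$ its upper tail. The function $h=\varphi/Q$ is positive and increasing, and $x\le h(x)\le x+1$ for $x\ge0$. For standard Gaussians $X,Y$ with correlation $\rho$, define

$$
\Gamma_\rho(\mu,\nu)\triangleq\Pr[X\ge Q^{-1}(\mu),\,Y\ge Q^{-1}(\nu)],\qquad \Gamma_\rho(\mu)\triangleq\Gamma_\rho(\mu,\mu),\qquad \Lambda_\rho(\mu)\triangleq\Gamma_\rho(\mu)/\mu .
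$$

In this notation $g_k(\rho)=k^2\Gamma_\rho(1/k)$. Appendix A proves the following estimates.

**Lemma 1.** *Let $\rho\in[0,1]$, $t=Q^{-1}(1/k)$ and $\theta=\sqrt{(1-\rho)/(1+\rho)}$.*

- *(a) $g_k(\rho)=\sum_{j\ge0}b_j\rho^j$, where all $b_j\ge0$, $b_0=1$, $b_1=h(t)^2$ and $b_2=t^2b_1/2$.*
- *(b) $kQ(\theta t)\le g_k(\rho)\le2kQ(\theta t)$.*
- *(c) If at most $k$ positive numbers $\mu_j$ sum to at most $1$, then $\sum_j\Lambda_\rho(\mu_j)\le3g_k(\rho)$.*
- *(d) $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$.*

**Assumption 1.** *$\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the Small-Set Expansion Hypothesis (Raghavendra & Steurer, 2010) holds. The hypothesis says that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish, given a regular graph on a node set $U$.*

- *Yes: some set of $\delta|U|$ nodes has conductance at most $\eta$.*
- *No: every set of $\delta|U|$ nodes has conductance at least $1-\eta$.*

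## 3. Static Spectral Rounding

We first show that it is enough to find disjoint sets.

**Lemma 2.** *Given at most $k-1$ disjoint sets $S_i$, one can sample a $k$-partition of expected association at least $\frac16\sum_ia(S_i)$.*

*Proof.* Choose $k$ distinct nodes uniformly at random and remove them from the sets. Keep the sets that are still nonempty. At least $k$ nodes are uncovered, so we can divide the uncovered nodes to obtain exactly $k$ parts in total.

No volume of an $S_i$ has increased. Each edge inside an $S_i$ survives with probability $\frac{(n-k)(n-k-1)}{n(n-1)}\ge\frac16$. ∎

Applied to the single set $V$, the lemma gives expected association $1/6$ without reading any edge.

Now fix $Z\in\mathbb R^{n\times k}$ with $Z^TZ=I_k$, and let $z_v$ be its row at $v$. Define the *mass*, *height* and *direction* of $v$ by

$$
m(v)\triangleq\|z_v\|^2,\qquad \ell(v)\triangleq\frac{m(v)}{\deg(v)},\qquad \bar z_v\triangleq\frac{z_v}{\|z_v\|}\quad(z_v\ne0).
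$$

We have $\sum_vz_vz_v^T=I_k$, so the total mass is $k$.

---

**Algorithm 1** Round$(G,k,Z)$

1. Set $t\leftarrow Q^{-1}(1/k)$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{\lceil k/4\rceil}\in\mathbb R^k$.
2. Form the *caps* $C_i\leftarrow\{v:z_v\ne0,\ \langle\xi_i,\bar z_v\rangle\ge t\}$.
3. Set $R_i\leftarrow C_i\setminus\bigcup_{j\ne i}C_j$.
4. Let $S_i$ have the largest association among the sets $\{v\in R_i:\ell(v)\ge s\}$, $s>0$.
5. Apply Lemma 2 to $\{S_i\}$ and to $\{V\}$. Return the better partition.

---

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $2\le k\le n/2$, $Z^TZ=I_k$ and $\mathrm{Tr}(Z^T\widehat AZ)=\gamma k\ge0$, then Algorithm 1 returns a $k$-partition $\Pi$ with*

$$
\mathbb E[\mathrm{NA}(\Pi)]\ge c\,g_k(\gamma).
$$

*It uses $O(nk^2+|E|+n\log n)$ arithmetic operations. If $Z$ consists of the top $k$ eigenvectors, then $\mathbb E[\mathrm{NA}(\Pi)]=\Omega\big(\frac{\log k}{k}\big)\mathrm{OPT}_k$.*

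By Lemma 1(b), changing $\gamma$ by $1/k$ changes $g_k(\gamma)$ by a bounded factor. Approximate eigenvectors therefore suffice.

### 3.1. The Mass of a Cap

In this subsection $k\ge7$, so that $t\ge1$ and $\ln k=\Theta(t^2)$. Write $c_{uv}=\langle\bar z_u,\bar z_v\rangle$.

**Lemma 3.** *There is an absolute constant $K$ such that a random cap $C$ satisfies $\mathbb E[m(C)\mid u,v\in C]\le K$ whenever $z_u,z_v\neq0$ and $c_{uv}\ge0$.*

*Proof.* Let $\xi$ be the Gaussian vector defining $C$. Let $P$ be the orthogonal projection onto the span of $z_u,z_v$, and put $p_x=\|P\bar z_x\|$. Then

$$
\sum_xm(x)p_x^2=\mathrm{Tr}(P)\le2. \tag{2}
$$

The event $\{u,v\in C\}$ depends only on $P\xi$, and has probability $g_k(c_{uv})/k^2\ge k^{-2}$. Set $r=\sqrt{6\ln k}=\Theta(t)$. Since $\Pr[\|P\xi\|>r]\le e^{-r^2/2}=k^{-3}$, the case $\|P\xi\|>r$ has conditional probability at most $1/k$. It contributes at most $1$ to the conditional expectation.

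Now fix any value of $P\xi$ of norm at most $r$. Then $\langle\xi,\bar z_x\rangle$ is Gaussian with mean at most $rp_x$ and variance at most $1$. There are three cases.

- If $rp_x\le1/(2t)$, then $\Pr[x\in C]\le Q\big(t-\frac1{2t}\big)\le e^{h(t)/(2t)}Q(t)\le e/k$.
- If $1/(2t)<rp_x\le t/2$, then $\Pr[x\in C]\le Q(t/2)\le4r^2t^2e^{-t^2/8}p_x^2=O(p_x^2)$.
- If $rp_x>t/2$, then $\Pr[x\in C]\le1\le(2r/t)^2p_x^2=O(p_x^2)$.

Multiply by $m(x)$ and sum over $x$. The total mass is $k$, so by (2) the sum is $O(1)$. ∎

### 3.2. The Value of the Rounding

*Proof of Theorem 3.* If $k\le6$ then $g_k(\gamma)\le6$, and the partition obtained from $\{V\}$ suffices for the first claim. Assume $k\ge7$.

**Sweeping.** For each $s$, the total of $A_{uv}$ over ordered pairs in the sweep set is at most $a(S_i)$ times the volume of that set. Integrating over $s$ gives

$$
\sum_{u,v\in R_i}A_{uv}\min\{\ell(u),\ell(v)\}\le a(S_i)\,m(R_i)\le a(S_i)\,m(C_i).
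$$

Given $C_i$, the other caps miss both $u$ and $v$ with probability at least $1-2(\lceil k/4\rceil-1)/k\ge1/2$. When $c_{uv}\ge0$, Lemma 3 and Jensen's inequality give

$$
\mathbb E\left[\frac{\mathbf 1[u,v\in C_i]}{m(C_i)}\right]\ge\frac{g_k(c_{uv})}{Kk^2}.
$$

Consequently,

$$
\mathbb E\sum_ia(S_i)\ge\frac1{8Kk}\sum_{u,v:\,c_{uv}\ge0}A_{uv}\min\{\ell(u),\ell(v)\}\,g_k(c_{uv}). \tag{3}
$$

**Unequal Heights.** Define

$$
\omega_{uv}=\frac{A_{uv}(\ell(u)+\ell(v))}{2k},\qquad \kappa_{uv}=\frac{2\sqrt{\ell(u)\ell(v)}}{\ell(u)+\ell(v)}\in[0,1].
$$

If either row is zero, set $\kappa_{uv}=c_{uv}=0$. The numbers $\omega_{uv}$ form a probability distribution on ordered pairs, and

$$
\mathbb E_\omega[\kappa_{uv}c_{uv}]=\frac1k\sum_{u,v}A_{uv}\sqrt{\ell(u)\ell(v)}\,c_{uv}=\gamma .
$$

The inequality $\min\{x,y\}\ge xy/(x+y)$ gives

$$
A_{uv}\min\{\ell(u),\ell(v)\}\ge\tfrac k2\,\omega_{uv}\kappa_{uv}^2 .
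$$

Let $\tilde g(x)=\sum_{j\ge2}b_j\max\{x,0\}^j$, which is convex on $[-1,1]$. For $\kappa,x\in[0,1]$, comparing terms shows that $\kappa^2g_k(x)\ge\tilde g(\kappa x)$. Since $\tilde g$ vanishes on negative arguments, (3) and Jensen's inequality yield

$$
\mathbb E\sum_ia(S_i)\ge\frac1{16K}\,\mathbb E_\omega[\tilde g(\kappa_{uv}c_{uv})]\ge\frac{\tilde g(\gamma)}{16K}.
$$

**The First Two Terms.** As $t\ge1$, we have $b_1\le4t^2$ and hence $b_2\ge b_1^2/8$. Therefore

$$
b_1\gamma\le2+b_1^2\gamma^2/8\le2+\tilde g(\gamma),\qquad\text{so}\qquad g_k(\gamma)\le3+2\tilde g(\gamma).
$$

By Lemma 2, the output has expected association at least $\max\{1/6,\ \tilde g(\gamma)/(96K)\}=\Omega(g_k(\gamma))$.

**Ratio and Running Time.** For every $k\ge2$ we have $b_1=h(t)^2=\Omega(\log k)$. Thus

$$
g_k(\gamma_k)\ge b_1\gamma_k=\Omega(\log k)\cdot\mathrm{OPT}_k/k .
$$

The projections take $O(nk^2)$ operations. The sets $R_i$ are disjoint, so all sweeps together take $O(|E|+n\log n)$ operations. ∎

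### 3.3. Tightness of the Relaxation

We use Borell's (1985) theorem: if $X,Y$ are standard Gaussian vectors with $\mathbb E[XY^T]=\rho I$, $\rho\ge0$, then every set $S$ of Gaussian measure $\mu$ satisfies $\Pr[X,Y\in S]\le\Gamma_\rho(\mu)$.

**Theorem 4.** *For every $k\ge2$ and $\gamma\in[0,1)$, some graph with $n\ge2k$ has $\gamma_k\ge\gamma$ and $\mathrm{OPT}_k\le4g_k(\gamma)$.*

*Proof.* Choose $\rho\in(\gamma,1)$ with $3g_k(\rho)<4g_k(\gamma)$. Divide each axis of $\mathbb R^k$ into $s$ intervals of equal Gaussian measure. Take the $s^k$ boxes as nodes, and join $B,B'$ with weight $\Pr[X\in B,Y\in B']$. For now, keep the self-loops.

By Borell's theorem and Lemma 1(c), every $k$-partition has association at most $3g_k(\rho)$. As $s\to\infty$, the box averages of the $k$ coordinate functions converge to those functions in $L^2$. The coordinate functions are orthonormal and $\mathbb E[XY^T]=\rho I$, so $\gamma_k\ge\rho-o(1)$.

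Each loop carries at most a fraction $\Lambda_\rho(s^{-k})=o(1)$ of its node's degree, by Lemma 1(d). Deleting the loops therefore changes all eigenvalues and associations by $o(1)$. Take $s$ large. ∎

## 4. Hardness of Improving the Rounding

**Theorem 5.** *Under Assumption 1, fix $k\ge2$ and $\gamma\in(0,1)$. No randomised polynomial-time algorithm returns a $k$-partition of expected association at least $7g_k(\gamma)$ on every weighted graph with $\mathrm{OPT}_k\ge\gamma k$. In particular, for $k\ge3$, none has ratio $k/(52\ln k)$.*

### 4.1. Gap Instances

An *edge distribution* on a finite set $\Omega$ is a symmetric probability distribution $H$ on $\Omega\times\Omega$ with uniform marginals. Write $\mu(S)=|S|/|\Omega|$. Let $H(S)$ be the probability of $S\times S$, and let $H^\circ(S)$ be the same probability with the diagonal excluded.

**Lemma 4.** *Under Assumption 1, fix $k\ge2$ and rationals $\rho\in(0,1)$, $\lambda\in(0,1/10]$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish the following cases for an edge distribution $H$.*

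- *Yes: there are disjoint sets $T_1,\dots,T_k$ with $\mu(T_j)\le\lambda/k$ and $H^\circ(T_j)\ge(1-7\lambda)\rho\lambda/k$.*
- *No: every $S\subseteq\Omega$ has $H(S)\le\Gamma_\rho(\mu(S))+\varepsilon$.*

*The size $|\Omega|$ may be assumed to exceed any given constant.*

The proof is in Appendix B. The sets $T_j$ cover only a small part of $\Omega$. This does not reduce their association, and it allows essentially the same $\rho$ to appear in both cases.

### 4.2. Removing Small Clusters

*Proof of Theorem 5.* Suppose such an algorithm exists. Choose rationals $\rho\in(\gamma,1)$ and $\vartheta$ with

$$
6g_k(\rho)<\vartheta<7g_k(\gamma).
$$

Associations of partitions lie in $[0,k]$. By keeping the best of polynomially many runs, we may assume that the algorithm exceeds $\vartheta$ whenever $\mathrm{OPT}_k\ge\gamma k$, except with exponentially small probability.

Choose a positive rational $\lambda\le(\rho-\gamma)/10$. By Lemma 1(d), there is a positive rational $\mu_0\le\lambda^2$ such that $\Lambda_\rho(\mu)<1/(2k)$ for all $\mu\le2\mu_0$. Take an instance $H$ of Lemma 4 with $\varepsilon=\mu_0/(2k)$.

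For $W\subseteq\Omega$, define a graph $G_W$ as follows. Join distinct $u,v\in\Omega\setminus W$ with weight $H(u,v)$. Then add a root, and join it to each node of $\Omega$ with the weight that brings that node's degree to $1/|\Omega|$. Omit edges of weight zero, and omit the root if it is isolated. Every nonempty $S\subseteq\Omega$ now has

$$
a(S)=H^\circ(S\setminus W)/\mu(S).
$$

Start with $W=\emptyset$, and repeat the following while $\mu(W)<\mu_0$.

1. Run the algorithm on $G_W$. If the value is at most $\vartheta$, answer No.
2. Otherwise, look for a part $S\subseteq\Omega$ with $\mu(S)\le\mu_0$ and $a(S)\ge1/k$. If there is one, add it to $W$. If there is none, answer Yes.

If the loop ends, answer Yes. Each added part contains an edge outside $W$, so there are at most $|\Omega|$ rounds.

**Yes Case.** Deleting the edges at $W$ removes at most $2\mu(W)\le2\lambda^2$ probability mass. In every round, therefore,

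$$
\sum_{j=1}^ka(T_j)\ge\frac k\lambda\big((1-7\lambda)\rho\lambda-2\lambda^2\big)\ge k(\rho-9\lambda).
$$

Replace $T_k$ by the complement of $T_1\cup\dots\cup T_{k-1}$. This set has boundary at most $\lambda$ and volume at least $1-\lambda$. Its association is thus at least $1-2\lambda\ge a(T_k)-2\lambda$. Hence $\mathrm{OPT}_k(G_W)\ge k(\rho-10\lambda)\ge\gamma k$, and with high probability we never answer No.

**No Case.** Consider any $k$-partition of $G_W$.

- The part containing the root contributes at most $1$.
- The parts with $a(S)<1/k$ contribute at most $1$ in total.
- The parts $S\subseteq\Omega$ with $\mu(S)>\mu_0$ contribute at most $3g_k(\rho)+k\varepsilon/\mu_0$, by Lemma 1(c).

These bounds sum to $3g_k(\rho)+5/2<\vartheta$. So whenever step 2 is reached, it finds a part to add.

Each addition preserves the inequality $H(W)\ge\mu(W)/k$. If the loop ended, we would have $\mu_0\le\mu(W)\le2\mu_0$, and hence

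$$
\frac1k\le\frac{H(W)}{\mu(W)}\le\Lambda_\rho(\mu(W))+\frac\varepsilon{\mu_0}<\frac1k .
$$

This is impossible, so we answer No.

The procedure decides an NP-hard problem in randomised polynomial time, contradicting Assumption 1. For the last claim, take $\gamma=1/\ln k$. Lemma 1(d) gives $g_k(\gamma)\le k^{2\gamma}=e^2$, and $7e^2<52$. ∎

## 5. Sparse Dynamic Graphs

We use the model of Jourdan et al. (2026). An update inserts or deletes a weighted edge, and a node is present while it has an incident edge. A query supplies $k$ and a node set $Y$. Its answer must be the restriction to $Y$ of a good $k$-partition.

### 5.1. A Dynamic Matching

Give each edge the key $a(\{u,v\})=2A_{uv}/(\deg(u)+\deg(v))$.

---

**Data Structure 1**

**Fields:** adjacency lists, a list of nodes, and a balanced search tree of edges whose entries are linked in decreasing key order.

**Update$(u,v)$:** change the edge and the two degrees. Recompute the keys of all edges at $u$ and $v$.

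**Query$(k,Y)$:**

1. Scan the edges in order, picking each one that is disjoint from the earlier picks. Stop after $\lceil k/2\rceil$ picks or at the end of the list.
2. Make each picked edge a cluster. Add singleton clusters until there are $k-1$ clusters.
3. Report the labels of $Y$, giving label $k$ to every node not yet assigned.

---

**Theorem 6.** *For $2\le k\le n/2$, Data Structure 1 labels $Y$ according to a $k$-partition of association at least $\mathrm{OPT}_k/(2d_{\max})$. Its worst-case update time is $O(d_{\max}\log n)$, and its worst-case query time is $O(kd_{\max}+|Y|)$.*

*Proof.* An update changes $O(d_{\max})$ keys. Every edge skipped in a query touches a picked edge, so the query scans $O(kd_{\max})$ edges. It assigns at most $2(k-1)<n$ nodes explicitly, so the last cluster is nonempty.

If $e$ has the largest key among the edges inside $S$, then

$$
a(S)\,\mathrm{vol}(S)=\sum_{\{u,v\}\in E,\ u,v\in S}a(\{u,v\})(\deg(u)+\deg(v))\le a(e)\,d_{\max}\mathrm{vol}(S).
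$$

Take such an edge from each optimal part that contains an edge, and order them $e_1,e_2,\dots$ by decreasing key. They form a matching of size at most $k$, and $\mathrm{OPT}_k\le d_{\max}\sum_ja(e_j)$.

The first $i-1$ picks touch at most $2i-2$ of these edges. So whenever $e_{2i-1}$ exists, there is an $i$-th pick, and its key is at least $a(e_{2i-1})$. The picked keys therefore sum to at least $\frac12\sum_ja(e_j)$. ∎

### 5.2. A Matching Lower Bound

**Theorem 7.** *Under Assumption 1, fix integers $d\ge10^5$ and $k\ge d^5$. No randomised polynomial-time algorithm has ratio $d/10^5$ on weighted graphs with $d_{\max}\le d$.*

*Proof.* Take an instance $H$ of Lemma 4 with $\rho=1/3$, $\lambda=1/14$ and $\varepsilon=d^{-6}$. Put $N=|\Omega|$ and $\mu_0=d^{-4}$.

**Sampling.** Draw $M=\lfloor dN/100\rfloor$ independent pairs from $H$. Discard the loops, and discard every pair with an endpoint that occurs in at least $d$ samples. The remaining pairs form a multigraph $R$ of maximum degree at most $d-1$.

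**Padding.** For $W\subseteq\Omega$, form $G_W$ by deleting the edges of $R$ that touch $W$ and adding a balanced rooted tree. The leaves of the tree are the nodes of $\Omega$, and each inner node has at most $d-1$ children.

The parent edge of a leaf has the weight that brings its degree to $d$. The parent edge of any other non-root node has $d$ times the total weight of its child edges. All weights have $O(\log N)$ bits, and every node has at most $d$ neighbours.

Let $S$ avoid the root. Charging each tree edge inside $S$ to its upper endpoint shows that tree edges contribute at most $2/d$ to $a(S)$. Call $S$ *dense* if $S\cap\Omega$ is nonempty and spans at least $8|S\cap\Omega|$ undeleted edges of $R$. If $S$ is not dense, then $a(S)\le18/d$.

**The Procedure.** Suppose an algorithm with the stated ratio exists. Start with $W=\emptyset$. While $|W|<\mu_0N$, run it polynomially many times on $G_W$ and keep the best partition. If its value is at most $50k/d$, answer No.

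Otherwise, some dense part avoids the root and has at most $\mu_0N$ nodes of $\Omega$. Indeed, all other parts together contribute at most $1+d^4+18k/d\le20k/d$. Add that part's nodes in $\Omega$ to $W$. If the loop ends, answer Yes.

The set $W$ grows in each round, and it always spans at least $8|W|$ edges of $R$.

**Yes Case.** A sample is a non-loop inside some $T_j$ with probability at least $(1-7\lambda)\rho\lambda=1/84$. Given its value, each endpoint occurs in at most $d/50$ other samples in expectation. By Markov's inequality, the sample is kept with probability at least $23/25$.

Changing one sample changes the number of such kept pairs by $O(d)$. By McDiarmid's inequality, there are at least $M/100$ of them with probability $1-o(1)$ as $N\to\infty$. At most $d\mu_0N$ of them touch $W$, so at least $dN/20000$ remain in every round.

Each $T_j$ has volume at most $dN/(14k)$, which gives $\sum_ja(T_j)\ge14k/10^4$. Merging the worst $T_j$ with the uncovered nodes shows that $\mathrm{OPT}_k(G_W)\ge k/1000$. Each run therefore has expected value at least $100k/d$, and with high probability we answer Yes.

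**No Case.** Consider a set of size $s=\mu N$, where $\mu_0\le\mu\le2\mu_0$. By Lemma 1(d), it contains a given sample with probability at most $\mu^{3/2}+\varepsilon\le2\mu^{3/2}$. Since $d\le(2/\mu)^{1/4}$, it contains at least $8s$ samples with probability at most

$$
\left(\frac{2eM\mu^{3/2}}{8s}\right)^{8s}\le\left(\frac{e\,d\sqrt\mu}{400}\right)^{8s}\le\mu^{2s}.
$$

There are at most $(e/\mu)^s$ sets of size $s$. A union bound shows that, with probability $1-o(1)$, no set in this size range spans that many edges. The loop then cannot end, so we answer No.

This contradicts Assumption 1. ∎

## 6. Consequences for Coreset Spectral Clustering

For fixed $k$ and $\varepsilon$, a graph whose size depends only on $k$ and $\varepsilon$ can be clustered exactly in polynomial time. Theorem 5 therefore applies to every polynomial-time method that builds such a graph, solves it exactly and extends the answer. Under Assumption 1, any such method loses a factor $\Omega(k/\log k)$ in the objective (1).

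Under that assumption, the factor $\alpha\frac{1+\varepsilon}{1-\varepsilon}$ of Jourdan et al. (2025; 2026) thus cannot hold for the unshifted trace on all graphs without self-loops. A coreset for their graph kernel $D^{-1}AD^{-1}+\sigma D^{-1}$ controls the kernel $k$-means cost, which for a partition equals $\sigma(n-k)-\mathrm{NA}(\Pi)$. Our lower bounds do not conflict with a guarantee for that cost.

Our hardness results concern finding partitions, and we have not proved that the optimum value is as hard to estimate. We also leave open the joint dependence on $k$ and $d_{\max}$ when $k<d_{\max}^5$, and whether the guarantee of Theorem 3 can be maintained in sublinear time per operation.

## A. Gaussian Estimates

We prove Lemma 1. Parts (a) and (d) are standard (O'Donnell, 2014, Chapter 11), and (b) is a form of the bounds of Willink (2004).

**Part (a).** Let $f=\mathbf 1[x\ge t]$ have orthonormal Hermite coefficients $\hat f_j$. Then $\mathbb E[f(X)f(Y)]=\sum_j\hat f_j^2\rho^j$. The first three coefficients are $Q(t)$, $\varphi(t)$ and $t\varphi(t)/\sqrt2$. Multiply by $k^2=Q(t)^{-2}$.

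**Parts (b) and (c).** Differentiating $\Pr[X\ge s,Y\ge s]$ with respect to $s$ gives, for $\mu=Q(s)$,

$$
\Gamma_\rho(\mu)=2\int_s^\infty\varphi(x)Q(\theta x)\,dx .
$$

So $\Lambda_\rho(\mu)$ is the average of the nonincreasing function $2Q(\theta x)$ over $x\ge s$, with weight $\varphi$. This proves the upper bound in (b), and shows that $\Lambda_\rho$ is nondecreasing.

Similarly, $\Gamma_\rho(\mu)/\mu^2$ is the average of $Q(\theta x)/Q(x)$ over $x\ge s$, with weight $2\varphi Q$. For $x\ge0$ this quotient has logarithmic derivative $h(x)-\theta h(\theta x)\ge0$. This proves the lower bound in (b), and shows that $\Gamma_\rho(\mu)/\mu^2$ is nonincreasing on $(0,1/2]$.

The two monotonicity statements give $\Lambda_\rho(\mu)\le(1/k+\mu)g_k(\rho)$ for $\mu\le1/2$. At most one $\mu_j$ exceeds $1/2$, and it contributes at most $1$. The sum in (c) is therefore at most $2g_k(\rho)+1\le3g_k(\rho)$.

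**Part (d).** Apply Gaussian hypercontractivity, $\mathbb E[f(X)f(Y)]\le\|f\|_{1+\rho}^2$, to an indicator. ∎

Since $Q(x)=\Theta(e^{-x^2/2}/(1+x))$ for $x\ge0$, parts (b) and (d) also show that $g_k(\rho)$ is within a factor $O(\sqrt{\log k})$ of $k^{2\rho/(1+\rho)}$.

## B. The Gap Reduction

We prove Lemma 4. For $f:[q]^L\to[0,1]$, let $\mathrm{Inf}_i^{\le r}(f)$ be the degree-$r$ influence of coordinate $i$ under the uniform measure. These influences sum to at most $r$. Call $(x,y)$ *$\rho$-correlated* if $x$ is uniform and each $y_i$ independently copies $x_i$ with probability $\rho$ and is otherwise uniform.

**Theorem 8** (Dinur et al. (2009), special case of Theorem 3.1). *For every $q$, $\rho\in(0,1)$ and $\varepsilon'>0$, there are $r\in\mathbb N$ and $\tau>0$ such that the following holds for all $L$. If $f,f':[q]^L\to[0,1]$ satisfy $\min\{\mathrm{Inf}_i^{\le r}(f),\mathrm{Inf}_i^{\le r}(f')\}<\tau$ for every $i$, then for $\rho$-correlated $(x,y)$,*

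$$
\mathbb E[f(x)f'(y)]\le\Gamma_\rho(\mathbb Ef,\mathbb Ef')+\varepsilon'.
$$

**Parameters.** Choose $q$ so that $\beta=k/q$ satisfies $2\sqrt\beta\le\varepsilon/3$. Take $r,\tau$ from Theorem 8 with $\varepsilon'=\varepsilon/3$, and set $M=\lceil2r/(\tau\lambda^2)\rceil$. Choose $\eta>0$ with

$$
2\eta\le\lambda^2,\qquad 8M^2\eta/\beta\le\varepsilon/3 .
$$

Take $\delta$ from Assumption 1, and set $L=\lfloor\lambda/(\beta\delta)\rfloor$.

Instances of bounded size can be solved directly, so assume that $|U|$ is large. A random set of $\delta|U|$ nodes has expected association at least $\delta/2$. Large No instances therefore exist only if $\delta\le2\eta$, and we may assume this. It follows that

$$
(1-\lambda)\lambda\le L\beta\delta\le\lambda. \tag{4}
$$

**Construction.** For $\mathbf u\in U^L$ and $x\in[q]^L$, let $[\mathbf u,x]$ be the multiset $\{(u_i,x_i):x_i\le k\}$. Sample a pair of multisets as follows.

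1. Draw $L$ independent random oriented edges $(u_i,v_i)$ of the input graph.
2. Independently replace each of the $2L$ endpoints by a uniform node with probability $\lambda$. Call the results $\tilde{\mathbf u}$ and $\tilde{\mathbf v}$.
3. Draw $\rho$-correlated $(x,y)$, and output $([\tilde{\mathbf u},x],[\tilde{\mathbf v},y])$.

Every marginal probability is a multiple of $(q|U|)^{-L}$. Split each multiset into copies of marginal probability $1/N$, where $N=\lceil1/\lambda\rceil(q|U|)^L$, and choose the copies on the two sides independently and uniformly. This defines an edge distribution $H$ on $N$ nodes, computable in polynomial time. Given the two multisets, the chosen copies coincide with probability at most $\lambda$.

**Yes Case.** Let $S^*$ be the promised set. Let $T_j$ consist of the copies of multisets that have exactly one element in $S^*\times[k]$, that element having second coordinate $j$. These sets are disjoint, and $\mu(T_j)\le L\delta/q\le\lambda/k$.

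For a coordinate $i$, consider the event that all of the following hold:

- $u_i,v_i\in S^*$, and neither is replaced;
- $x_i=y_i=j$;
- no other coordinate contributes an element of $S^*\times[k]$ on either side.

These events are disjoint for different $i$. Using (4) and $\eta\le\lambda$,

$$
H^\circ(T_j)\ge(1-\lambda)\cdot L\cdot\delta(1-\eta)(1-\lambda)^2\cdot\frac\rho q\cdot(1-2\lambda)\ge(1-7\lambda)\frac{\rho\lambda}k .
$$

**No Case.** We first show that if $F,F':U\to[0,1]$ have means at most $M\delta$, then for a random oriented edge $(u,v)$,

$$
\mathbb E[F(u)F'(v)]\le8M^2\eta\delta. \tag{5}
$$

By bilinearity, it suffices to consider indicators of sets of at most $M\delta|U|$ nodes. Take their union, and enlarge it to $\delta|U|$ nodes if it is smaller. A random subset of $\delta|U|$ of its nodes contains any given pair with probability at least $1/(8M^2)$. Each such subset contains at most an $\eta\delta$ fraction of the edges. This proves (5).

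Now fix a set $S$ of nodes of $H$. Let $f$ assign to each multiset the fraction of its copies in $S$. Put $f_{\mathbf u}(x)=f([\mathbf u,x])$ and $\psi(\mathbf u)=\mathbb E_xf_{\mathbf u}(x)$. Then

$$
H(S)=\mathbb E[f_{\tilde{\mathbf u}}(x)f_{\tilde{\mathbf v}}(y)],\qquad\mathbb E\psi=\mu(S).
$$

*The means concentrate.* Conditioning on $I=\{i:x_i\le k\}$, write $\psi=\mathbb E_I\psi_I$, where $\psi_I$ takes values in $[0,1]$ and depends only on the coordinates in $I$. In the Efron–Stein decomposition, $\psi^{=J}=\mathbb E_I[\mathbf 1[J\subseteq I]\,\psi_I^{=J}]$. Cauchy–Schwarz gives

$$
\|\psi^{=J}\|_2^2\le\beta^{|J|}\,\mathbb E_I\|\psi_I^{=J}\|_2^2 .
$$

Summing over $J\ne\emptyset$ gives $\mathrm{Var}(\psi)\le\beta$. Since $\Gamma_\rho$ is $1$-Lipschitz in each argument,

$$
\mathbb E\,\Gamma_\rho(\psi(\tilde{\mathbf u}),\psi(\tilde{\mathbf v}))\le\Gamma_\rho(\mu(S))+2\sqrt\beta\le\Gamma_\rho(\mu(S))+\varepsilon/3. \tag{6}
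$$

*Influential coordinates are rarely shared.* Let $\mathcal I(\mathbf u)=\{i:\mathrm{Inf}_i^{\le r}(f_{\mathbf u})\ge\tau\}$. This set has at most $r/\tau$ elements. Permuting the coordinates of $\mathbf u$ permutes $\mathcal I(\mathbf u)$ in the same way.

Fix $i$, and condition on the edges $(u_j,v_j)$ for all $j\ne i$. Define

$$
F(u)=\Pr[i\in\mathcal I(\tilde{\mathbf u})\mid u_i=u],\qquad F'(v)=\Pr[i\in\mathcal I(\tilde{\mathbf v})\mid v_i=v].
$$

The replacements on the two sides are independent, so $i$ belongs to both sets with probability $\mathbb E[F(u_i)F'(v_i)]$.

Let $J$ be the set of coordinates other than $i$ that are replaced in $\tilde{\mathbf u}$. Given $J$, the coordinates in $J\cup\{i\}$ are independent and uniform. By symmetry, they are equally likely to belong to $\mathcal I(\tilde{\mathbf u})$. Since $|J|\sim\mathrm{Bin}(L-1,\lambda)$, (4) gives

$$
\mathbb EF\le\frac r\tau\,\mathbb E\frac1{|J|+1}\le\frac r{\tau\lambda L}\le M\delta .
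$$

The same bound holds for $F'$. By (5) and a union bound over $i$, the sets $\mathcal I(\tilde{\mathbf u})$ and $\mathcal I(\tilde{\mathbf v})$ intersect with probability at most $8M^2\eta\delta L\le8M^2\eta/\beta\le\varepsilon/3$.

When they are disjoint, Theorem 8 applies with error $\varepsilon/3$. Together with (6), this gives $H(S)\le\Gamma_\rho(\mu(S))+\varepsilon$. ∎
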